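# Signal Cancellation in Covariance-Adjusted Random Walk Rankings on the Balanced Degree-Corrected Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Ragain [11] carried the landing probability approach to seed set expansion [8] over to the degree-corrected stochastic block model (DCSBM) and proposed the algorithm DCSBM-Rank. It scores a node by $\alpha_K^T\hat\Sigma^{-1}r$. Here $r$ holds the node's first $K$ degree-normalized landing probabilities, $\alpha_K=(\hat\alpha,\dots,\hat\alpha^K)$ holds personalized PageRank weights, and $\hat\Sigma$ is a covariance matrix estimated without labels. The experiments in [11] use $K=4$, $\hat\alpha=.85$ and Ledoit–Wolf shrinkage, and better estimators are named as the way forward.

A covariance matrix computed without labels contains the separation between the communities, so its inverse tends to suppress that separation. This paper asks (i) how accurate $\hat\alpha$ must be to prevent this, (ii) how much shrinkage helps, and (iii) whether better estimators can always repair the algorithm.

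I answer these questions for directed graphs with $C$ balanced communities, heterogeneous degree parameters, a generic block matrix, and average degree $d$ at least a power of $n$. Performance is measured by the area under the ROC curve (AUC), as in [11]. Theorem 1 finds the tolerance for $\hat\alpha$ up to a constant factor, for every large enough fixed $K$ and every small enough amount of shrinkage. Far outside this tolerance the AUC tends to $1/2$. The main consequences are as follows.

- **More edges can destroy the ranking.** Take two communities, $K\ge4$, Ledoit–Wolf shrinkage, $d=n^a$, and any fixed $\hat\alpha\in(0,1)$ other than the true parameter $\alpha$. The AUC tends to $1$ if $1/K<a<1/2$ and $1/a$ is not an integer. It tends to $1/2$ whenever $d\gg\sqrt n$, where the tolerance is of order $\sqrt n/d$.
- **The true parameter can be too inaccurate.** With two communities, $d\gg\sqrt n$, no shrinkage and $\hat\alpha=\alpha$ exactly, the AUC tends to $1$ for $K=4$ and to $1/2$ for every $K\ge7$.
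- **For some models no estimator of $\alpha$ suffices.** There are models with $C=4^m+1$ communities in which, for $K\ge C+2$, $\sqrt n\ll d\ll n$ and Ledoit–Wolf shrinkage, every $\hat\alpha$ bounded away from $0$ and $1$ gives AUC at most $3/4+2^{-m-2}+o(1)$. This holds even if $\hat\alpha$ is tuned on the true labels. Unadjusted personalized PageRank has AUC tending to $1$ on the same graphs.

## 2 Related Work

### Seed set expansion in block models

Kloumann, Ugander and Kleinberg [8] derived personalized PageRank from the centroids of the landing probabilities and evaluated covariance-adjusted rankings by simulation. They use within-class covariances, so the negative results here do not apply to their rankings. They also ask for a more explicit description of the joint distribution of landing probabilities, which Lemmas 1 and 2 give for our model.

Chen, Zhang and Rohe [4] give consistency results for degree-adjusted personalized PageRank in the DCSBM. Li, Chien and Milenkovic [10] bound the fluctuations of landing probabilities from above, and choose weights using only the diagonal of the covariance matrix. Inverting the full matrix requires two-sided control of its smallest eigenvalues. I know of no earlier asymptotic analysis of a ranking that does so.

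### Signal cancellation

The weight vector $\hat\Sigma^{-1}\alpha_K$ is Capon's minimum variance filter [2]. It is classical that this filter cancels a strong signal whose direction is slightly misspecified [5], and that adding a multiple of the identity reduces the effect [3]. Du, Li and Stoica [6] choose that multiple by a rule of Ledoit–Wolf type. The mechanism studied here is therefore known. The new content is its sharp form for random walks, where the noise occupies $K$ different scales and the signal direction is itself random.

### Random matrices

Outlying eigenvalues of perturbed matrices with i.i.d. entries, and Gaussian limits for bilinear forms in powers of such matrices, are studied by Tao [14] and Rajagopalan [12]. Lemmas 2 and 4 adapt those ideas to sparse, inhomogeneous transition matrices.

## 3 Preliminaries and Notation

### The DCSBM

The $n$ nodes are split into communities $V_1,\dots,V_C$, with $C\ge2$, and $c(x)$ is the community of $x$. The graph is directed and, as in [8], loops are allowed. The entries $A_{xy}$ are independent Bernoulli variables with

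$$\Pr[A_{xy}=1]=\frac dn\,\theta_x\theta_y\,\omega_{c(x)c(y)}\le\frac13 .$$

The seed $s$ is uniform in a community $C_0$ and independent of the graph. The following assumptions hold throughout.

**(A1)** The communities have equal sizes, and the $\theta_x$ lie between two positive constants. Within each community $\theta$ has mean $1$ and the same variance, which is bounded away from $0$.

**(A2)** The fixed matrix $\omega$ has positive entries and equals $\sum_{i=1}^C\lambda_i\phi_i\phi_i^T$. The $\phi_i\in\mathbb R^C$ are orthogonal with squared length $C$, $\phi_1$ is the all-ones vector, and $1=\lambda_1>\dots>\lambda_C>0$. For $i\ge2$ we have $\phi_i(C_0)>0$, and $\phi_i(J)\ne\phi_i(C_0)$ for all $J\neq C_0$.

**(A3)** Let $v_k=n/d^k$. There is a fixed integer $h\ge2$ such that $v_h\to0$ and $v_{h-1}$ is bounded away from $0$.

Thus $h$ is the number of steps the walk needs to spread over the graph, and $h=2$ exactly when $d\gg\sqrt n$. The *two-community model* has $\omega_{II}=1+\alpha$ and $\omega_{IJ}=1-\alpha$ with $0<\alpha<1$. There $\phi_2=(1,-1)$, and $\lambda_2=\alpha$ is the PageRank parameter of [8].

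For vectors indexed by nodes we write $\langle u,u'\rangle=\frac1n\sum_xu_xu'_x$ and $\|u\|^2=\langle u,u\rangle$. Their variances and covariances are taken over the nodes. We regard $\phi_i$ as the node vector $\phi_i(c(x))$, and $\theta\phi_i$ is an entrywise product. The Euclidean norm is $|\cdot|$. Constants may depend on the fixed parameters, and $a\asymp b$ means that $a/b$ lies between two positive constants.

### DCSBM-Rank

Let $D_x$ be the out-degree of $x$, and let $\hat\theta_x$ be either its in-degree or its out-degree. By Chernoff's bound, with probability tending to $1$ all these degrees are $(1+o(1))d\theta_x$. We work on this event.

Put $M_{yx}=A_{xy}/D_x$. The landing probabilities of the simple random walk are $p^k=M^ke_s$, and we rescale them as $u^k=np^k$. Let $S$ be the $K\times K$ sample covariance matrix of $u^1,\dots,u^K$. Up to a positive factor, the score of [11] is

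$$f(x)=\frac1{\hat\theta_x}\sum_{k=1}^Kw_ku_x^k,\qquad w=\hat\Sigma^{-1}\alpha_K .$$

Shrinking $S$ toward a multiple of the identity gives the same ranking as $\hat\Sigma=S+\tau I$ for some $\tau\ge0$. By *unadjusted PageRank* we mean the choice $w=\alpha_K$. Throughout, $K$ is fixed and $\hat\alpha\in[\eta,1-\eta]$ for an arbitrarily small fixed $\eta>0$.

### Evaluation

For $J\ne C_0$, let $\mathrm{AUC}_J$ be the fraction of pairs $(x,y)\in V_{C_0}\times V_J$ with $f(x)>f(y)$, ties counting one half. The AUC is the average of these over $J$. All limits are in probability, and $\Phi$ is the standard normal distribution function.

## 4 Theoretical Results

Lemma 1 below shows that $M$ has a simple real eigenvalue $\hat\lambda_i$ near each $\lambda_i$, with $\hat\lambda_1=1$. The ranking is governed by the distance from $\hat\alpha$ to these eigenvalues.

**Theorem 1 (Tolerance of DCSBM-Rank)** *Assume (A1)–(A3). Let $K\ge h+C$ and $\hat\Sigma=S+\tau I$, where $0\le\tau\le\tau_n$ and $\tau_n=o(\sqrt{v_h})$. Let $\hat\lambda_j$ be the closest of $\hat\lambda_1,\dots,\hat\lambda_C$ to $\hat\alpha$, and put*

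$$\delta=|\hat\alpha-\hat\lambda_j|,\qquad \delta^*=\min_{h\le k\le K-C}\left(\sqrt{v_k}+\frac{\tau}{\sqrt{v_k}}\right).$$

*Then for every $J\ne C_0$ there is a factor $\kappa_J\asymp1$ such that*

$$\mathrm{AUC}_J=\Phi\left(\kappa_J\,\big(\phi_j(C_0)-\phi_j(J)\big)\,\frac{\delta^*}{\delta}\right)+o_P(1),$$

*with $\delta=0$ read as a limit. The constants and the error term are uniform in $\hat\alpha$ and $\tau$, so both may depend on the graph, the seed and the labels.*

Note that $\delta^*\to0$. If $\delta\gg\delta^*$, the AUC tends to $1/2$. If $\delta\ll\delta^*$, the seed's community is ranked against the others by the single eigenvector $\phi_j$.

The proof uses three lemmas. The first splits the landing probabilities into exactly geometric sequences and a remainder. The second finds the distribution of the remainder. The third shows that the weights cannot remove the remainder by accident.

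### 4.1 Splitting the landing probabilities

Define

$$X_{yx}=\frac{A_{xy}-\mathbb EA_{xy}}{\sqrt d\,\theta_x},\qquad g_k=\sqrt n\,X^ke_s .$$

The entries of $X$ are independent and centered, with variances $\asymp1/n$ and absolute values $O(d^{-1/2})$.

**Lemma 1 (Spectral splitting)** *With probability tending to $1$, $M$ has simple real eigenvalues $\hat\lambda_i=\lambda_i+O_P(d^{-1/2})$, and for $1\le k\le K$,*

$$u^k=\sum_{i=1}^C\hat\lambda_i^k\,m_i+\sqrt{v_k}\,\hat g_k, \tag{1}$$

*where $\|m_i-\phi_i(C_0)\theta\phi_i\|\to0$ and $\|\hat g_k-g_k\|\to0$. Moreover $\langle g_k,\mathbf 1\rangle\to0$ and $\langle g_k,\theta\phi_i\rangle\to0$.*

**Proof:** Let $\bar M_{yx}=\theta_y\omega_{c(x)c(y)}/n$ and $\Delta=\mathrm{diag}(d\theta_x/D_x)$. Then $M=(\bar M+X/\sqrt d)\Delta$, so

$$E:=M-\bar M=X\Delta/\sqrt d+\bar M(\Delta-I). \tag{2}$$

An $n\times n$ matrix with independent centered entries bounded by $b$, whose row and column variance sums are at most $\sigma^2$, has expected norm $O(\sigma+b\sqrt{\log n})$ [1]. Hence $\|X\|=O_P(1)$. Also $\|\Delta-I\|\to0$ and $\sum_x(\Delta_{xx}-1)^2=O_P(n/d)$. Bounding the last term of (2) in Frobenius norm gives $\|E\|=O_P(d^{-1/2})$.

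We have $\bar M=\sum_i\lambda_i\bar\Pi_i$, where the maps $\bar\Pi_iu=\langle\phi_i,u\rangle\,\theta\phi_i$ are bounded projections that annihilate one another. Put $\bar Q=I-\sum_i\bar\Pi_i$. The resolvent

$$(z-\bar M)^{-1}=\bar Q/z+\sum_i\bar\Pi_i/(z-\lambda_i)$$

is bounded outside small fixed discs around $0,\lambda_1,\dots,\lambda_C$. By contour integration [7], $M$ has exactly one eigenvalue $\hat\lambda_i=\lambda_i+O(\|E\|)$ in the $i$-th disc, and it is real because $M$ is real. Its spectral projection is $\Pi_i=\bar\Pi_i+O(\|E\|)$. With $Q=I-\sum_i\Pi_i$, identity (1) holds for

$$m_i=n\Pi_ie_s,\qquad \hat g_k=\sqrt n\,(\sqrt d\,QMQ)^ke_s .$$

For any matrix $F$ determined by the graph, averaging over the seed gives

$$\mathbb E_s\|nFe_s\|^2\le C\cdot\mathrm{rank}(F)\,\|F\|^2. \tag{3}$$

Taking $F=\Pi_i-\bar\Pi_i$ proves the claim about $m_i$.

Since $\bar Q\bar M=\bar M\bar Q=0$, we have $Q\bar MQ=(Q-\bar Q)\bar M(Q-\bar Q)=O_P(1/d)$. By (2), it follows that $\sqrt d\,QMQ=\bar QX\bar Q+o_P(1)$ in operator norm. The matrix $(\bar QX\bar Q)^k-X^k$ has bounded rank and norm $O_P(1)$, so (3) gives $\|\hat g_k-g_k\|\to0$. The last two claims follow from (3) with $F$ equal to $X^k$ followed by the orthogonal projection onto $\mathbf 1$ or $\theta\phi_i$. ∎

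### 4.2 Distribution of the remainder

Write $\gamma_x=(g_k(x)/\theta_x)_{h\le k\le K}$.

**Lemma 2 (Gaussian remainder)**

*(a) With probability tending to $1$, $\|g_k\|\asymp1$. For $k\ne l$, $\langle g_k,g_l\rangle\to0$.*

*(b) Let $K\ge h$ and $J\neq C_0$. Uniformly over unit vectors $a$ and real $t$, the fraction of pairs $(x,y)\in V_{C_0}\times V_J$ with $a^T(\gamma_y-\gamma_x)<t$ is within $o_P(1)$ of the average of $\Phi(t/\sigma_{xy})$ over these pairs, for some $\sigma_{xy}=\sigma_{xy}(a)\asymp1$.*

**Proof:** Condition on $s$. Let $\Gamma$ be the matrix of variances of the entries of $X$, and put $\nu_k(x)=n(\Gamma^k)_{xs}\asymp1$.

Expand $\mathbb E\prod_{i=1}^mg_{k_i}(x_i)$ over $m$-tuples of directed walks, the $i$-th going from $s$ to $x_i$ in $k_i$ steps. A tuple contributes only if each of its edges is traversed at least twice in total. In the union of the walks, merge $s$ and all the $x_i$ into one root, keeping the edges distinct. Suppose the result has $e$ edges and $e-\beta$ non-root vertices, so that $\beta$ is its cycle rank. Put $\ell=\sum_ik_i$.

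An edge traversed $r\ge2$ times contributes $O(n^{-1}d^{-(r-2)/2})$. There are boundedly many shapes of tuples, and each shape contributes

$$O\big(n^{m/2-\beta}\,d^{-(\ell-2e)/2}\big). \tag{4}$$

Add the walks one at a time. A walk that adds an edge raises the cycle rank. Indeed, its last new edge must end at a vertex already seen, since otherwise the next edge would also be new. So a set $\mathcal I$ of at most $\beta$ walks covers all the edges. Likewise, a set $\mathcal I'$ of at most $\beta$ of the remaining walks covers the union of the remaining walks. Together $\mathcal I$ and $\mathcal I'$ traverse every edge at least twice. Hence $\ell-2e$ is at least the total length of the walks outside $\mathcal I\cup\mathcal I'$.

If $\beta<m/2$, this bounds (4) by $O(v_{k_*}^{m/2-\beta})$, where $k_*=\min_ik_i$. If $\beta>m/2$, or if $\beta=m/2$ and $\ell>2e$, then (4) is $o(1)$.

It remains to treat $\beta=m/2$ and $\ell=2e$. Then $|\mathcal I|=|\mathcal I'|=\beta$. The union of $\mathcal I'$ has full cycle rank, so it also contains every edge. Thus each of $\mathcal I$ and $\mathcal I'$ traverses every edge exactly once, and each of its walks raises the rank by exactly one. The walks therefore form identical pairs of simple paths, with different pairs internally disjoint. Summing over these shapes gives, up to $o(1)$, Wick's formula for independent centered Gaussians $g_k(x)$ of variance $\nu_k(x)$.

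For (a), the case $\beta<m/2$ cannot occur when $m=2$. It also cannot occur in $\mathbb E[g_k(x)g_l(x)g_k(y)g_l(y)]$ with $s,x,y$ distinct, because merging three vertices of a connected graph gives $\beta\ge2$. The bounds above further give $\mathbb Eg_k(s)^2=O(1)$ and $\mathbb E[g_k(x)^2g_l(x)^2]=O(n/d)$. Chebyshev's inequality now yields $\langle g_k,g_l\rangle=1(k=l)\langle\nu_k,\mathbf 1\rangle+o_P(1)$.

For (b), all lengths are at least $h$, so the shapes with $\beta<m/2$ contribute $o(1)$. By the method of moments, the vectors $\gamma_x$ at any four distinct nodes other than $s$ are asymptotically independent Gaussians. Chebyshev's inequality proves the claim for fixed $a$ and $t$. The fraction is monotone in $t$. By (a), moving $a$ by $\epsilon$ moves $a^T(\gamma_y-\gamma_x)$ by more than $\sqrt\epsilon$ for only an $O(\epsilon)$ fraction of pairs. A finite net of values of $(a,t)$ therefore gives uniformity. ∎

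### 4.3 Size of the weights

**Lemma 3 (Toeplitz estimate)** *Fix $L$. Let $B$ be an $L\times L$ symmetric Toeplitz matrix with eigenvalues $\asymp1$, and let $N$ be diagonal with entries $N_k\asymp v_k$. For $\tau\ge0$ put $z=(N+\tau B)^{-1}\alpha_L$. Then, uniformly for large $n$,*

$$|z_k|=O\Big(\frac1{v_k+\tau}\Big),\qquad |N^{1/2}z|\asymp\max_{k\le L}\frac{\sqrt{v_k}}{v_k+\tau}.$$

**Proof:** We have $\tau z=O(1)$, and hence $N_kz_k=\hat\alpha^k-\tau(Bz)_k=O(1)$. This gives both upper bounds.

The lower bound uses a classical fact about orthogonal polynomials on the unit circle [13], whose short proof we recall.

(∗) *If $T$ is a symmetric positive definite Toeplitz matrix and $0<a\le1$, then the first coordinate of $T^{-1}(1,a,\dots,a^m)^T$ is nonzero.*

That coordinate is $\psi(a)$, where $\psi$ is the polynomial whose coefficients form the first column of $T^{-1}$. In the inner product defined by $T$, $\psi$ is orthogonal to $t,\dots,t^m$, and multiplication by $t$ preserves the norm of polynomials of degree less than $m$. If $\psi=(1-t/a)\pi$, then $\pi=\psi+t\pi/a$ is an orthogonal sum. This gives $\|\pi\|_T^2=\|\psi\|_T^2+\|\pi\|_T^2/a^2$, which is impossible.

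Suppose the lower bound fails along a sequence with $n\to\infty$. Pass to a subsequence on which $B$ and $\hat\alpha$ converge, $\tau z\to z^*$, and each $N_k/\tau$ converges in $[0,\infty]$. Let $l$ be the first index for which this limit is finite, and call the limit $c$.

If there is no such index, then $z^*=0$ and $N_Lz_L\to\hat\alpha^L$, which gives the lower bound. Otherwise $z^*_k=0$ for $k<l$. Since $v_{k+1}/v_k\to0$, we also have

$$(Bz^*)_k+c\,z_l^*\,1(k=l)=\hat\alpha^k\qquad(k\ge l).$$

If $z_l^*=0$, this contradicts (∗) for the block of $B$ with indices at least $l$. So $\sqrt{N_l}\,|z_l|\asymp\sqrt{v_l}/\tau$. This has the order of the required maximum if $c>0$ or $l=1$.

If $c=0$ and $l>1$, the only other candidate for the maximum is $1/\sqrt{v_{l-1}}$. Here $N_{l-1}z_{l-1}\to\hat\alpha^{l-1}-(Bz^*)_{l-1}$. Since $z^*_{l-1}=0$, a zero limit would contradict (∗) for the block with indices at least $l-1$. So $\sqrt{N_{l-1}}\,|z_{l-1}|\asymp1/\sqrt{v_{l-1}}$. In every case the lower bound holds on the subsequence, a contradiction. ∎

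**Proof of Theorem 1:** All error terms below hold in probability, uniformly in $\hat\alpha$ and $\tau$. Identify $w\in\mathbb R^K$ with the polynomial $w(t)=\sum_{k=1}^Kw_kt^k$, and put $U(w)=\sum_kw_ku^k$. For any $b\in\mathbb R^K$ we then have $b^TSw=\mathrm{Cov}(U(b),U(w))$ and $b^T\alpha_K=b(\hat\alpha)$.

*A basis.* Let $L=K-C$ and $\chi(t)=\prod_i(t-\hat\lambda_i)$, so that $|\chi(\hat\alpha)|\asymp\delta$. Put $b_k=t^k\chi(t)$ for $1\le k\le L$. For $1\le i\le C$, let $a_i$ be the combination of $t^{L+1},\dots,t^K$ with $a_i(\hat\lambda_l)=1(i=l)$. These $K$ polynomials converge to a basis of $\mathbb R^K$. By (1),

$$U(a_i)=\phi_i(C_0)\,\theta\phi_i+o(1),\qquad U(b_k)/\sqrt{v_k}=\chi(0)\,g_k+o(1) \tag{5}$$

in norm. By (A1) and Lemmas 1 and 2(a), the $K$ vectors in (5) have variances $\asymp1$ and covariances $o(1)$. In particular $S$ is invertible.

Let $G_i=\mathrm{Var}\,U(a_i)\asymp1$, let $N$ be diagonal with $N_k=\mathrm{Var}\,U(b_k)\asymp v_k$, and let $B_{kl}=b_k^Tb_l$. The matrix $B$ is Toeplitz with eigenvalues $\asymp1$. Write the weight vector as

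$$w=\sum_iy_ia_i+\sum_kq_kb_k,$$

and put $\xi=N^{1/2}q$ and $Y=|y|+|\xi|$.

*The normal equations.* Multiplying $(S+\tau I)w=\alpha_K$ by each $a_i^T$ and each $b_k^T$ gives

$$G_iy_i=a_i(\hat\alpha)-\tau a_i^Tw+o(Y), \tag{6}$$

$$(N+\tau B)q=\chi(\hat\alpha)\alpha_L+N^{1/2}o(Y)+O(\tau Y).$$

For $H=N+\tau B$ we have $\|N^{1/2}H^{-1/2}\|\le1$ and $\|\sqrt\tau H^{-1/2}\|=O(1)$. Therefore, with $z$ as in Lemma 3,

$$\xi=\chi(\hat\alpha)N^{1/2}z+o(Y),\qquad \tau q=\chi(\hat\alpha)\,\tau z+o(Y). \tag{7}$$

So far the only property of $\tau$ we have used is $\tau\to0$.

*The score.* Put $R=\delta/\delta^*$. Since $\delta^*\to0$, any term $O(\delta)$ is $o(1)R$. By Lemma 3, the coordinates $k<h$ of $N^{1/2}z$ are $O(1)$, and the remaining coordinates form a vector of length $\asymp1/\delta^*$. Equation (7) gives $\tau|w|=O(\delta)+o(Y)$, so (6) becomes

$$G_iy_i=1(i=j)+O(\delta)+o(Y).$$

It follows that $Y=O(1+R)$. Now substitute into (5) and divide by $\hat\theta_x=(1+o(1))d\theta_x$. Up to a positive factor common to all nodes,

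$$f(x)=\phi_j(c(x))+\zeta^T\gamma_x+\mathrm{err}_x,\qquad |\zeta|\asymp R,\quad\|\mathrm{err}\|=o(1+R). \tag{8}$$

*The AUC.* For some $\epsilon_n\to0$, all but $\epsilon_nn$ nodes have $|\mathrm{err}_x|\le\epsilon_n(1+R)$. If $R\ge\sqrt{\epsilon_n}$, this bound is $o(|\zeta|)$. Lemma 2(b) then shows that $\mathrm{AUC}_J$ is within $o(1)$ of the average of

$$\Phi\left(\frac{\phi_j(C_0)-\phi_j(J)}{|\zeta|\,\sigma_{xy}}\right).$$

By the intermediate value theorem, this average has the stated form.

If $R<\sqrt{\epsilon_n}$, then $j\ge2$ because $\hat\alpha\le1-\eta$, and so $\phi_j(C_0)\ne\phi_j(J)$. By (8), $\mathrm{AUC}_J$ tends to $1$ or $0$ according to the sign of the difference, as does the stated formula. ∎

## 5 Parameter Estimates for DCSBM-Rank

### Ledoit–Wolf shrinkage

Let $F_x=(u_x^k-1)_{k\le K}$ be the centered feature vectors, and let $\mu=\mathrm{tr}(S)/K$. The estimator of [9] is $(1-\rho)S+\rho\mu I$, where

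$$\rho=\min\left(1,\ \frac{n^{-2}\sum_x\|F_xF_x^T-S\|_F^2}{\|S-\mu I\|_F^2}\right).$$

**Theorem 2 (Ledoit–Wolf dichotomy)** *Assume (A1)–(A3) and $K\ge C+2$. With probability tending to $1$, the Ledoit–Wolf estimator is a positive multiple of $S+\tau I$ with $\tau\asymp n/d^2$.*

*(a) If $d\gg\sqrt n$, then Theorem 1 applies with $\delta^*\asymp\sqrt n/d$.*

*(b) If $d\ll\sqrt n$, then after a common rescaling $w_k=\hat\alpha^k+o_P(1)$ for $k\ge3$, and $p^1_x=p_x^2=0$ for all but $o(n)$ nodes.*

Below degree $\sqrt n$, the algorithm therefore applies asymptotically the weights of unadjusted PageRank to almost every node.

**Proof:** Let $\pi=D_s/n$, so that $\pi\asymp1/v_1$ and $\pi\le1/3+o(1)$. The first coordinate of $F_x$ is $1/\pi-1$ on a fraction $\pi$ of the nodes and $-1$ elsewhere. Hence $S_{11}\asymp v_1$. By (1), $S_{kk}=O(1+v_k)$, so $\mu\asymp v_1$. The polynomial $t^2\chi(t)$ shows that $S$ has an eigenvalue of size $O(v_2)=o(v_1)$. Therefore $\|S-\mu I\|_F\asymp v_1$.

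The $(1,1)$ entry alone gives

$$\frac1n\sum_x\|F_xF_x^T-S\|_F^2\ge\frac{(1-\pi)(1-2\pi)^2}{\pi^3}\asymp v_1^3 .$$

Conversely, $u_x^k\le n/\min_yD_y=O(v_1)$, so the left side is at most $\max_x|F_x|^2\,\mathrm{tr}(S)=O(v_1^3)$. Thus $\rho\asymp v_1/n=1/d$, and $\tau=\rho\mu/(1-\rho)\asymp v_2$.

In case (a), $h=2$ and $\tau=o(\sqrt{v_2})$. Every term in the definition of $\delta^*$ is at least $2\sqrt\tau$, and the term $k=2$ has this order.

In case (b), rescale $w$ to $(I+S/\tau)^{-1}\alpha_K$. For $k\ge3$, the inequality $(t/(1+t))^2\le t$ gives

$$|(I+S/\tau)^{-1}e_k-e_k|^2\le S_{kk}/\tau=O\big((1+v_3)/v_2\big)\to0 .$$

Finally, only $O(d^2)=o(n)$ nodes can be reached from $s$ in two steps. ∎

We record the behavior of PageRank weights for later use. Suppose $v_{h-1}\to\infty$, $K\ge h$, and $w_k=\hat\alpha^k+o(1)$ for $k\ge h$. The features with $k<h$ vanish outside $O(d^{h-1})=o(n)$ nodes. By (1), all but $o(n)$ nodes then satisfy

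$$d\cdot f(x)=\sum_{k=h}^K\hat\alpha^k\sum_i\lambda_i^k\,\phi_i(C_0)\,\phi_i(c(x))+o(1). \tag{9}$$

### Other covariance estimators

**Theorem 3 (Necessary amount of shrinkage)** *Assume (A1)–(A3).*

*(a) Let $K=h+C$, and fix $\hat\alpha$ different from every $\lambda_i$. If $\hat\Sigma$ is any invertible matrix with $\|\hat\Sigma-S\|=o_P(\sqrt{v_h})$, then $\mathrm{AUC}\to1/2$.*

*(b) In the two-community model, let $K\ge h+2$ and $v_{h-1}\to\infty$. If $\hat\Sigma=S+\tau I$ with $\sqrt{v_h}\ll\tau\ll1$, then $\mathrm{AUC}\to1$ for every $\hat\alpha\in[\eta,1-\eta]$.*

For two communities, $K=4$ and $d\asymp n$, part (a) covers every estimator within $o_P(n^{-1/2})$ of the sample covariance. For $\sqrt n\ll d\ll n$, the shrinkage needed is of order $\sqrt n/d$, while Ledoit–Wolf supplies the square of that quantity.

**Proof:** Use the coordinates from the proof of Theorem 1.

(a) Here $L=h$, so $|w|=O(Y/\sqrt{v_h})$ and $Sw=\alpha_K+o(Y)$. Multiplying by each $a_i^T$, and by $b_k^T$ for $k<h$, shows that all $y_i$ and all $\xi_k$ with $k<h$ are $O(1)+o(Y)$. Multiplying by $b_h^T$ gives

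$$|\hat\alpha^h\chi(\hat\alpha)|=O(\sqrt{v_h}\,Y)+o(Y),$$

so $Y\to\infty$. Thus $\xi_h$ dominates, and $f$ is a positive multiple of $\pm g_h/\theta+o(1)$. Lemma 2(b) finishes the proof.

(b) Lemma 3 gives $N^{1/2}z\to0$. By (6) and (7), $Y=O(1)$ and $\xi\to0$. Hence $d\cdot f=y_1+y_2\phi_2+o(1)$ in norm, and it suffices to bound $y_2$ below by a positive constant.

Lemma 3 also gives $\tau z_k\to0$ for $k<h$ and $N_kz_k\to0$ for $k\ge h$. By (7), $\tau w$ is therefore within $o(1)$ of the orthogonal projection of $\alpha_K$ onto the span of $b_h,\dots,b_L$. Within the coordinates $h,\dots,K$, this span is the orthogonal complement of the constant vector and $(\hat\lambda_2^k)_k$. On those coordinates, then,

$$\hat\alpha^k-\tau w_k=\beta_1+\beta_2\hat\lambda_2^k+o(1),$$

where $\beta_1,\beta_2$ are the least squares coefficients for fitting $\hat\alpha^k$. Equation (6) gives $G_2y_2=\beta_2+o(1)$. The sequences $\hat\alpha^k$ and $\alpha^k$ are both strictly decreasing, so the slope $\beta_2$ is positive and bounded away from $0$. ∎

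### Estimating α

Theorem 1 measures $\hat\alpha$ against an eigenvalue of the sampled graph. The next lemma compares that eigenvalue with the model parameter.

**Lemma 4 (Eigenvalue fluctuations)** *Let $d\gg\sqrt n$ and $i\ge2$. Then $\sqrt{nd}\,(\hat\lambda_i-\lambda_i)$ is the sum of a bounded deterministic term, an asymptotically normal term with variance $\asymp1$, and $o_P(1)$.*

**Proof:** Note that $d^{-3/2}=o((nd)^{-1/2})$. The second order perturbation formula [7] is

$$\hat\lambda_i-\lambda_i=\langle\phi_i,E\,\theta\phi_i\rangle+\langle\phi_i,E\mathcal R E\,\theta\phi_i\rangle+O_P(d^{-3/2}),$$

where $\mathcal R=\bar Q/\lambda_i+\sum_{l\ne i}\bar\Pi_l/(\lambda_i-\lambda_l)$.

We have $(E^T\phi_i)_x=Z_x/D_x$, where $Z_x=\sum_yA_{xy}(\phi_i(y)-\lambda_i\phi_i(x))$ has mean $0$ and variance $\asymp d$. With $\tilde D_x=D_x-d\theta_x$,

$$\frac{Z_x}{D_x}=\frac{Z_x}{d\theta_x}-\frac{Z_x\tilde D_x}{(d\theta_x)^2}+O\Big(\frac{|Z_x|\tilde D_x^2}{d^3}\Big).$$

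Average this over $x$ against $\theta\phi_i$. The first term is asymptotically normal with variance $\asymp1/(nd)$, by Lindeberg's theorem. Since $\mathbb EZ_x=0$,

$$\mathbb E[Z_x\tilde D_x]=-\sum_y(\mathbb EA_{xy})^2\big(\phi_i(y)-\lambda_i\phi_i(x)\big)=O(d^2/n).$$

The rows of $A$ are independent, so the second term is a deterministic $O(1/n)$ plus $O_P(n^{-1/2}d^{-1})$. The third term is $O_P(d^{-3/2})$.

It remains to bound the second order term. The same calculation gives $\langle\phi_i,E\,\theta\phi_l\rangle=O_P((nd)^{-1/2})$ for every $l$, so the projections $\bar\Pi_l$ contribute $O_P(n^{-1/2}d^{-1})$. This leaves a multiple of $\langle E^T\phi_i,E\,\theta\phi_i\rangle$.

Expanding $1/D_x$ shows that $\|E^T\phi_i-Z/(d\theta)\|=O_P(1/d)$ and $\langle\phi_l,(\Delta-I)\theta\phi_i\rangle=O_P(1/d)$. By (2), the latter gives $\|(E-X/\sqrt d)\theta\phi_i\|=O_P(1/d)$. Therefore

$$\langle E^T\phi_i,E\,\theta\phi_i\rangle=\frac1{nd}\sum_{x,y,z}c_{xyz}X_{zy}X_{yx}+O_P(d^{-3/2})$$

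with bounded deterministic coefficients $c_{xyz}$. The terms with $x=y=z$ sum to $O_P(1)$. Each other term is centered and correlated with at most one further term, so their sum has second moment $O(n)$. The whole expression is $o_P((nd)^{-1/2})$. ∎

## 6 Results on Examples

### 6.1 Two Communities

**Corollary 1** *Consider the two-community model under (A1), with $K\ge4$.*

*(a) With Ledoit–Wolf shrinkage and $d\gg\sqrt n$, the AUC tends to $1$ if $|\hat\alpha-\alpha|\ll\sqrt n/d$, and to $1/2$ if $|\hat\alpha-\alpha|\gg\sqrt n/d$.*

*(b) With Ledoit–Wolf shrinkage and $d=n^a$, where $1/K<a<1/2$ and $1/a$ is not an integer, the AUC tends to $1$ for every $\hat\alpha\in[\eta,1-\eta]$.*

*(c) With $\hat\Sigma=S$, $d\gg\sqrt n$ and $\hat\alpha=\alpha$, the AUC tends to $1$ if $d^{K-3}\ll n^2$, and to $1/2$ if $d^{K-3}\gg n^2$.*

*(d) Under the hypotheses of Theorem 1, the choice $\hat\alpha=\hat\lambda_2$ gives $\mathrm{AUC}\to1$.*

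**Proof:** Part (a) follows from Theorems 1 and 2(a), because Lemma 4 gives $|\hat\lambda_2-\alpha|=o_P(\sqrt n/d)$.

In (b), $h=\lceil1/a\rceil$ lies between $3$ and $K$, and $v_{h-1}\to\infty$. By Theorem 2(b) and (9), the limiting scores are $\sum_{k=h}^K\hat\alpha^k(1\pm\alpha^k)$, with the plus sign on $C_0$.

In (c), $\delta^*=\sqrt{n/d^{K-2}}$. By Lemma 4, both $\delta\sqrt{nd}$ and its reciprocal are bounded in probability. So $\delta/\delta^*$ has order $\sqrt{d^{K-3}}/n$, and Theorem 1 applies.

Part (d) is the case $\delta=0$ of Theorem 1. ∎

Parts (c) and (d) show that the quantity to estimate is the sampled eigenvalue $\hat\lambda_2$. It succeeds in cases where the model parameter itself fails.

### 6.2 Many Communities

**Theorem 4 (No choice of $\hat\alpha$ suffices)** *Let $m\ge1$, $r=2^m$, $C=r^2+1$ and $K\ge C+2$. There is a matrix $\omega$ satisfying (A2), with $\omega_{II}>\omega_{IJ}$ for all $I\ne J$, such that the following holds under (A1) when $d\gg\sqrt n$. With the sample covariance or with Ledoit–Wolf shrinkage,*

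$$\sup_{\eta\le\hat\alpha\le1-\eta}\mathrm{AUC}\le\frac34+\frac1{4r}+o_P(1).$$

*If also $d\ll n$, unadjusted PageRank has $\mathrm{AUC}\to1$ for every such $\hat\alpha$.*

**Proof:** Let $H=-(\mathbf 1\mathbf 1^T-2I_4)^{\otimes m}$. This $r^2\times r^2$ matrix has entries $\pm1$, orthogonal rows, and row sums $-r$. Index its rows by $i=2,\dots,C$ and its columns by the communities $J\ne C_0$. Define

$$\phi_i(C_0)=1,\qquad \phi_i(J)=\frac{\sqrt C}{r}H_{iJ}+\frac{\sqrt C-1}{r^2}.$$

The entries of $\phi_i$ sum to $1-\sqrt C+(\sqrt C-1)=0$. For $i,l\ge2$,

$$\phi_i^T\phi_l=1+C\cdot1(i=l)+\frac{(\sqrt C-1)^2-2\sqrt C(\sqrt C-1)}{r^2}=C\cdot1(i=l).$$

Moreover $\phi_i(J)>1$ for the $(r^2-r)/2$ communities with $H_{iJ}=1$, and $\phi_i(J)<0$ for the others.

If $\lambda_2,\dots,\lambda_C$ all equal $1/2$, then $\omega=\frac12\mathbf 1\mathbf 1^T+\frac C2I$. In that case, for each $k\le K$, the sum $\sum_i\lambda_i^k\phi_i(C_0)\phi_i(J)$ is strictly largest at $J=C_0$. Choose distinct $\lambda_2>\dots>\lambda_C$ so close to $1/2$ that these strict inequalities persist, along with $\omega_{II}>\omega_{IJ}>0$. The claim about unadjusted PageRank then follows from (9).

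Now apply Theorems 1 and 2(a). If $j=1$, the AUC is $1/2+o_P(1)$. If $j\ge2$, a fraction $\frac12-\frac1{2r}$ of the other communities have $\phi_j(J)>\phi_j(C_0)$, and for each of them $\mathrm{AUC}_J\le1/2+o_P(1)$. Averaging over $J$ gives the bound, uniformly in $\hat\alpha$. ∎

## 7 Conclusion and Continuation

In the models studied here, DCSBM-Rank with enough steps and little shrinkage passes at most one eigenvector. It does so only when $\hat\alpha$ lies within order $\delta^*$ of the corresponding sampled eigenvalue. For two communities, estimating that eigenvalue repairs the algorithm. For the models of Theorem 4, no choice of $\hat\alpha$ in $[\eta,1-\eta]$ does.

These results are asymptotic and concern the model, so they do not contradict the experiment on a small web graph in [11]. An AUC of $1/2$ also does not make the scores independent of the labels, because the variance of the remainder can differ between communities.

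I have not treated unbalanced communities, repeated eigenvalues, undirected graphs, growing $K$, or the AUC under Ledoit–Wolf shrinkage at $d\asymp\sqrt n$. It would be useful to find a label-free covariance adjustment that is never asymptotically worse than unadjusted PageRank.
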